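# A sharp half-life criterion for delay-independent stability of positive switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time positive systems with sector-type nonlinearities, arbitrary switching and one constant delay are studied. For any two delays, we determine exactly which pairs of worst-case growth rates such a system can have when its dimension is unrestricted. In particular, if the half-life at one delay is shorter than the corresponding lag, then the system is stable for every constant delay, and this threshold cannot be improved. It is also shown that long delays are asymptotically the worst for the gain margin, with an optimal error bound, and that any finite set of delays can be the set on which a system is stable. For multiple delays, the optimal threshold is expressed through a covering problem for lattice paths. The half-life criterion is proved, and shown to be optimal, for continuous-time linear positive switched systems as well. Two numerical examples illustrate the results.

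## 1 Introduction

A positive linear time-invariant (LTI) system that is stable for one value of the delay is stable for all values [1, 2]. This property is one of the main attractions of positive systems, since it makes knowledge of the delay unnecessary. It extends to time-varying delays and to several nonlinear classes, see [2–4].

For switched positive systems, the available delay-independent criteria are sufficient conditions. Most of them require a positive vector satisfying linear inequalities common to all subsystems [5–7]. Aleksandrov and Mason [8], adapting an idea of Pastravanu and Matcovschi [9], obtained such conditions for the existence of common and switched diagonal Lyapunov–Krasovskii (L–K) functionals. One of their motivations was to understand how much of the LTI theory survives for systems with switching, delay and nonlinearities.

We answer this question for delay independence itself. For the system class of [8] the property fails: a system can be stable for one delay and unstable for all others. It is replaced by an inequality between the growth rates at any two delays, which involves neither the dimension nor the number of subsystems. This inequality and its mirror image are the only constraints on the two rates.

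The closest earlier work known to us is that of Chitour, Mazanti and Sigalotti [10] on switched difference equations. They represent solutions as sums over lattice paths, and prove that stability is preserved by changes of the delays that preserve their rational dependence relations. We use their representation. In our problem, however, every change of the delay changes these relations, and stability can be lost. The new step is an optimal decomposition of the path sum into parts that can each be realised at a prescribed delay.

### 1.1 Contributions

Let $\lambda_L$ be the worst-case growth rate at lag $L$, where the lag is the delay plus one. Below, optimality always refers to the class of systems of all dimensions.

(i) For $L\ne M$, we prove that two positive numbers occur as the rates $\lambda_L,\lambda_M$ of a positive switched system if and only if
$$\lambda_L^{-L}\le \lambda_M^{-L}+\lambda_M^{-M},\qquad \lambda_M^{-M}\le \lambda_L^{-L}+\lambda_L^{-M}.$$
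Thus $\lambda_L^L<1/2$ implies stability for every constant delay, and $1/2$ is optimal for every pair $L\neq M$.

(ii) We show that the gain margin at lag $L$ determines the worst margin over all lags up to the factor $\kappa_L>1$ given by $\kappa_L^L=\kappa_L^{L-1}+1$. This factor is optimal and tends to one. The result yields a necessary and sufficient condition for delay-independent stability with a uniform gain margin.

(iii) We show that exponential instability at one lag leaves only finitely many stable lags, and that every finite set occurs.

(iv) We find the optimal thresholds for multiple delays, for continuous-time linear systems, and for bounded time-varying delays.

## 2 Notation and background

We write $\mathbb Z_+$ for the nonnegative integers, $\mathbb Z_K$ for the integers modulo $K$, and $e_i$ for the standard basis vectors. Inequalities between vectors or matrices are entrywise, and $v\gg0$ means that all entries of $v$ are positive. The symbol $\|\cdot\|$ denotes the maximum norm and the induced matrix norm, so $0\le X\le Y$ implies $\|X\|\le\|Y\|$. A Metzler matrix has nonnegative off-diagonal entries, and a Hurwitz matrix has its spectrum in the open left half-plane.

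The joint spectral radius of a finite set of square matrices is the largest exponential growth rate of their products. It is continuous in the entries, and it is less than one exactly when the associated switched system is asymptotically stable under every switching signal [11].

For multiple delays we need Lovász's bound on the ratio of integral and fractional covers [12]. Combined with linear programming duality, it reads as follows.

**Proposition 2.1.** *Let a family $\mathcal S$ of subsets cover a finite nonempty set $\Pi$, and let $\chi$ be the least number of its members needed to do so. There are weights $w(\pi)\ge0$ such that*
$$\sum_{\pi\in S}w(\pi)\le1\quad(S\in\mathcal S),\qquad \sum_{\pi\in\Pi}w(\pi)\ge\frac{\chi}{1+\ln|\Pi|}.$$

## 3 Statement of the problem

We study the system
$$x(k)=A_{\sigma(k)}f(x(k-1))+B_{\sigma(k)}f(x(k-L)),\qquad k\ge1. \tag{1}$$
The signal $\sigma$ takes arbitrary values in a set of $N$ modes, and the matrices $A_s,B_s\in\mathbb R^{n\times n}$ are nonnegative. The map $f$ is continuous and diagonal, with $0<x_if_i(x_i)\le x_i^2$ for $x_i\neq0$. The integer $L\ge1$ is the *lag*. After a shift of the time index, (1) is the system of [8] with delay $l=L-1$. The case $L=1$ is delay-free.

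The entrywise absolute value of a solution of (1) is bounded by the solution of
$$x(k)=A_{\sigma(k)}x(k-1)+B_{\sigma(k)}x(k-L) \tag{2}$$
that starts from the absolute values of the initial data. Since $f(x)=x$ is admissible, the worst case over all nonlinearities is (2).

The *growth rate* $\lambda_L$ is the infimum of those $\lambda>0$ for which there is a $C$ such that
$$\|x(k)\|\le C\lambda^k\max_{-L<i\le0}\|x(i)\|$$
for all signals, solutions and $k\ge0$. It is the joint spectral radius of the block companion matrices of (2). We call the system *stable at lag $L$* if $\lambda_L<1$. This is equivalent to asymptotic stability of (1) for all admissible $f$ and all $\sigma$.

Let $X_{L,\sigma}$ be the matrix solution of (2) with $X_{L,\sigma}(0)=I$ and $X_{L,\sigma}(k)=0$ for $k<0$. Put $g_L(k)=\max_\sigma\|X_{L,\sigma}(k)\|$. Initial values at negative times act as an input of finite duration, so variation of constants gives
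$$\lambda_L=\limsup_{k\to\infty}g_L(k)^{1/k}.$$
Moreover, $\lambda_L<1$ if and only if $g_L(k)\to0$. Indeed, the latter forces all sufficiently long products of companion matrices to have norm less than $1/2$.

For comparison, we recall the main criterion of [8].

**Theorem 3.1 ([8]).** *Suppose that $d\gg0$, $\theta\gg0$ and $\mu_1,\mu_2>0$ satisfy*
$$(A_s+B_r)^Td\le\mu_1d,\qquad (A_s+B_s)\theta\le\mu_2\theta,\qquad \mu_1\mu_2<1$$
*for all $s,r$. Then, for every $L\ge2$, system (1) has a common diagonal L–K functional and is stable.*

Our goal is to determine everything that $\lambda_L$ implies about the growth rate $\lambda_M$ of the same matrices at another lag, without assuming a functional of any particular form.

## 4 Comparison of stability at different delays

A *path* is a finite sequence in $\mathbb Z_+^2$ that starts at the origin and moves by horizontal steps $(1,0)$ and vertical steps $(0,1)$. A *labelling* $\omega$ assigns a mode to each lattice point. A step arriving at $v$ carries the matrix $A_{\omega(v)}$ if it is horizontal, and $B_{\omega(v)}$ if it is vertical. The *weight* of a path is the product of these matrices, with later steps on the left.

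Let $Z_\omega(i,j)$ be the sum of the weights of all paths ending at $(i,j)$, with $Z_\omega(0,0)=I$. Set $z(i,j)=\max_\omega\|Z_\omega(i,j)\|$. These quantities do not involve a lag.

Splitting paths according to their last step gives the representation of [10]: for every lag $M$,
$$X_{M,\sigma}(k)=\sum_{i+Mj=k}Z_\omega(i,j),\qquad\text{where }\omega(i,j)=\sigma(i+Mj). \tag{3}$$
Hence
$$g_M(k)\le\sum_{i+Mj=k}z(i,j). \tag{4}$$

The difficulty is the reverse direction. A general labelling does not come from a signal at lag $L$, because the points $(i+L,j)$ and $(i,j+1)$ represent the same instant. The next proposition measures the cost of this restriction.

**Proposition 4.1.** *For all $L\ge1$ and $i,j\ge0$,*
$$z(i,j)\le\binom{\lfloor i/L\rfloor+j}{j}\,g_L(i+Lj). \tag{5}$$

**Proof.** Fix $\omega$ and put $q=\lfloor i/L\rfloor$. A path to $(i,j)$ is determined by the abscissae $0\le t_1\le\dots\le t_j\le i$ of its vertical steps. Divide the paths into classes according to the numbers $q_r=\lfloor t_r/L\rfloor$. Since $0\le q_1\le\dots\le q_j\le q$, there are $\binom{q+j}{j}$ classes.

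Fix a class, and set $q_0=0$ and $q_{j+1}=q$. If a path of this class visits $(t,r)$, then $Lq_r\le t<L(q_{r+1}+1)$. Therefore
$$t+Lr\in J_r:=\big[L(q_r+r),\,L(q_{r+1}+r+1)\big).$$
The intervals $J_0,\dots,J_j$ are consecutive and disjoint. We can thus define one switching signal by
$$\sigma(k)=\omega(k-Lr,r)\quad\text{for }k\in J_r,$$
extended arbitrarily to later times.

The labelling $(t,r)\mapsto\sigma(t+Lr)$ agrees with $\omega$ at every vertex of every path in the class. By (3) and nonnegativity, the total weight of the class is at most $X_{L,\sigma}(i+Lj)$. Summing over the classes proves (5). ∎

Suppose that $g_L(k)\le C\lambda^k$ for all $k$, and let $\alpha,\beta>0$ satisfy $\lambda^L(\alpha^L+\beta)<1$. Writing $i=Lq+r$ in (5) and using the binomial theorem, we obtain
$$\begin{aligned}
\sum_{i,j\ge0}z(i,j)\alpha^i\beta^j
&\le C\sum_{r=0}^{L-1}(\lambda\alpha)^r\sum_{q,j\ge0}\binom{q+j}{j}(\lambda^L\alpha^L)^q(\lambda^L\beta)^j\\
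&=\frac{C\sum_{r=0}^{L-1}(\lambda\alpha)^r}{1-\lambda^L(\alpha^L+\beta)}.
\end{aligned} \tag{6}$$

**Theorem 4.2.** *For any lags $L,M$ with $\lambda_M>0$,*
$$\lambda_L^L\left(\lambda_M^{-L}+\lambda_M^{-M}\right)\ge1. \tag{7}$$
*In particular, if $\lambda_L^L<1/2$ for one lag $L$, then system (1) is stable at every lag.*

**Proof.** If (7) fails, we can choose $\lambda>\lambda_L$ and $0<\mu<\lambda_M$ with $\lambda^L(\mu^{-L}+\mu^{-M})<1$. Apply (6) with $\alpha=\mu^{-1}$ and $\beta=\mu^{-M}$. By (4), the series $\sum_kg_M(k)\mu^{-k}$ converges. Thus $\lambda_M\le\mu$, a contradiction.

If $\lambda_M\ge1$, then (7) gives $2\lambda_L^L\ge1$, which proves the second assertion. ∎

The condition $\lambda_L^L<1/2$ says that the system is stable at lag $L$ and that its worst-case half-life, $\ln2/\ln(1/\lambda_L)$, is shorter than $L$.

**Remark 4.3.** The estimate is uniform in the lag. If $g_L(k)\le C\lambda^k$ with $\lambda^L<1/2$, then (4) and (6) give $\sum_kg_M(k)\le CL/(1-2\lambda^L)$ for every $M$. Hence, if a bounded input $u(k)$ is added to (1), as in the neural network models of [8], then at every lag
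$$\limsup_{k\to\infty}\|x(k)\|\le\frac{CL}{1-2\lambda^L}\sup_k\|u(k)\|.$$

We next consider gain margins. Define the *critical gain* $\gamma_L$ as the infimum of those $\gamma>0$ for which the system with matrices $A_s/\gamma$, $B_s/\gamma$ is stable at lag $L$. By monotonicity and continuity of the joint spectral radius, this scaled system is stable exactly when $\gamma>\gamma_L$.

Put $\gamma_\infty=\sup_M\gamma_M$. The inequality $\gamma_\infty<1$ means that the system remains stable at all lags after its matrices are multiplied by some fixed factor greater than one. Let $\kappa_L>1$ be the solution of
$$\kappa_L^{-L}+\kappa_L^{-1}=1.$$
Then $\kappa_1=2$, $\kappa_2=(1+\sqrt5)/2$, and $\kappa_L\to1$ as $L\to\infty$.

**Theorem 4.4.** *For every $L$,*
$$\gamma_L\le\gamma_\infty\le\kappa_L\gamma_L. \tag{8}$$
*Consequently $\gamma_L\to\gamma_\infty$. Moreover, $\gamma_\infty<1$ if and only if there is an $L$ such that the system with matrices $\kappa_LA_s$, $\kappa_LB_s$ is stable at lag $L$.*

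**Proof.** Suppose that a system is stable at lag $L$. Then (6) applies with some $\lambda<1$ and $\alpha=\beta=1/\kappa_L$. Dividing all matrices by $\kappa_L$ multiplies $z(i,j)$ by $\kappa_L^{-i-j}$, so by (4) the resulting system is stable at every lag.

Apply this to $A_s/\gamma$, $B_s/\gamma$ and let $\gamma\downarrow\gamma_L$. This gives (8), and convergence follows from $\kappa_L\to1$. The last condition of the theorem is $\kappa_L\gamma_L<1$. By (8) it implies $\gamma_\infty<1$, and conversely it holds for all large $L$ when $\gamma_\infty<1$. ∎

**Remark 4.5.** The conditions of Theorem 3.1 persist under a small increase of all the matrices. Every system satisfying them therefore passes the test of Theorem 4.4 for large $L$. Section 7 shows that the converse is false.

## 5 Construction of extremal systems

We now show that the preceding bounds are exact. In the constructions, each coordinate has a label, and a mode keeps only the transitions into coordinates bearing its own label. This device is familiar from the study of trackable graphs [11].

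By the direct sum of two systems we mean the block diagonal system whose blocks switch independently. At each lag, its growth rate is the larger of the two rates.

**Theorem 5.1.** *Let $L\ne M$ and $a,b>0$. There is a system (2) with nonnegative matrices and with $\lambda_L=a$, $\lambda_M=b$ if and only if*
$$a^{-L}\le b^{-L}+b^{-M},\qquad b^{-M}\le a^{-L}+a^{-M}. \tag{9}$$
*In particular, there is a system with $\lambda_L^L=1/2$ and $\lambda_M=1$. There is also a system with $\gamma_L=1$ and $\gamma_M=\kappa_L$.*

**Proof.** Necessity is Theorem 4.2, applied in both directions.

For sufficiency, assume first that $a^{-L}=b^{-L}+b^{-M}$. Choose an integer $K\ge2$ that does not divide $M-L$. Take a space with basis $e_{c,\varphi}$, where $c\in\mathbb Z_K$ and $\varphi\in\mathbb Z_L$. For each mode $s\in\mathbb Z_K$, define
$$A_se_{s-1,\varphi}=a\,e_{s,\varphi+1}\quad(\varphi\in\mathbb Z_L),\qquad B_se_{s-M,0}=a^Le_{s,0}, \tag{10}$$
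and let $A_s$ and $B_s$ annihilate the remaining basis vectors.

Consider lag $L$, and fix a signal and an initial basis vector. The weight of a path ending at time $k$ in (3) maps this vector either to zero or to $a^k$ times a basis vector. In the second case we say that the path survives.

We claim that at most one path ending at time $k$ survives. Otherwise, two surviving paths separate at some time $k_0$, when both carry a multiple of the same vector $e_{c,\varphi}$. One of them takes a vertical step. This requires $\varphi=0$, $k_0+L\le k$ and
$$\sigma(k_0+L)=c+M.$$
The other takes a horizontal step, and it cannot take a vertical one until its second index returns to zero. It therefore takes $L$ consecutive horizontal steps, which requires
$$\sigma(k_0+L)=c+L.$$
These equalities contradict the choice of $K$, and the claim follows.

Hence $\lambda_L\le a$. For $\sigma(k)=k \bmod K$, the horizontal path starting from $e_{0,0}$ survives, so $\lambda_L=a$.

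At lag $M$, the same signal $\sigma(k)=k\bmod K$ admits the solution
$$x(k)=b^k\sum_{\varphi=0}^{L-1}(a/b)^\varphi e_{k,\varphi}.$$
The equations for $\varphi\ne0$ are immediate, and the equation for $\varphi=0$ is $1=a^Lb^{-L}+a^Lb^{-M}$. Thus $\lambda_M\ge b$, and (7) gives $\lambda_M=b$. The choice $a^L=1/2$, $b=1$ gives the second assertion.

Now let $(a,b)$ be any pair satisfying (9). Define $a',b'>0$ by
$$(a')^{-L}=b^{-L}+b^{-M},\qquad (b')^{-M}=a^{-L}+a^{-M}.$$
Then $a'\le a$ and $b'\le b$. The construction realises the pair $(a',b)$ and, with the roles of $L$ and $M$ exchanged, the pair $(a,b')$. The direct sum realises $(a,b)$.

Finally, take $a=1$ in (10). Then $g_L$ is bounded and does not tend to zero. A path ending at time $k$ has at least $k/L$ steps, so division by any $\gamma>1$ makes the system stable at lag $L$. Hence $\gamma_L=1$. After division by $\kappa_L$, the system at lag $M$ has the nondecaying solution $x(k)=\sum_{\varphi=0}^{L-1}\kappa_L^{-\varphi}e_{k,\varphi}$. Thus $\gamma_M\ge\kappa_L$, and equality follows from (8). ∎

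**Theorem 5.2.** *If $\lambda_M>1$ for some $M$, then $\lambda_L>1$ for every $L$ satisfying $\lambda_M^{-L}<1-\lambda_M^{-M}$, and hence for all but finitely many $L$. Conversely, for every finite set $E$ of lags there is a system (2) with nonnegative matrices such that $\lambda_L<1$ for $L\in E$ and $\lambda_L>1$ for $L\notin E$.*

**Proof.** The first assertion follows from (7).

For the converse, fix $M\notin E$ and an integer $K>\max(E\cup\{M\})$. In dimension $K$, put
$$A_s=\alpha\,e_se_{s-1}^T,\qquad B_s=\alpha\,e_se_{s-M}^T,\qquad s\in\mathbb Z_K.$$
At lag $M$, the signal $\sigma(k)=k\bmod K$ admits the solution $\mu^ke_k$, where $\alpha(\mu^{-1}+\mu^{-M})=1$. Hence $\lambda_M>1$ whenever $\alpha>1/2$.

Let $\alpha=1/2$ and $L\in E$. For $k\ge1$ we have $x(k)=\xi(k)e_{\sigma(k)}$, where $|\xi(k)|$ is bounded by the norm of the initial data. For $k>L$,
$$\xi(k)=\tfrac12\big(a_k\xi(k-1)+b_k\xi(k-L)\big).$$
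Here $a_k$ is the indicator of $\sigma(k)=\sigma(k-1)+1$, and $b_k$ is the indicator of $\sigma(k)=\sigma(k-L)+M$. Since $L\not\equiv M\pmod K$, at least one of $b_k,a_k,a_{k-1},\dots,a_{k-L+1}$ is zero.

Suppose that $|\xi|\le H$ from time $k_0\ge1$ onwards, and let $k\ge k_0+2L$. The zero coefficient gives $|\xi(k-i)|\le H/2$ for some $0\le i<L$. Iterating $|\xi(t)|\le(|\xi(t-1)|+H)/2$, we get $|\xi(k)|\le(1-2^{-L})H$. Thus $\lambda_L<1$. By continuity, this remains true for all $L\in E$ when $\alpha$ is slightly larger than $1/2$.

For each $M\notin E$ we now have a system that is stable on $E$ and has $\lambda_M>1$. Choose one of them. By the first assertion, its growth rate exceeds one at all but finitely many lags. Adding a direct summand for each remaining lag outside $E$ completes the proof. ∎

## 6 Some applications of the proposed approach

### 6.1 Systems with multiple delays

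Consider
$$x(k)=\sum_{r=1}^pA_{r,\sigma(k)}f(x(k-L_r)),\qquad p\ge2, \tag{11}$$
with nonnegative matrices and a vector $\mathbf L=(L_1,\dots,L_p)$ of positive integers. Define $\lambda_{\mathbf L}$ and $g_{\mathbf L}$ as before. Again it suffices to treat $f(x)=x$.

Paths now lie in $\mathbb Z_+^p$, and a point $u$ represents the time $\mathbf L\cdot u$. Call a set of paths *compatible* if $u\mapsto\mathbf L\cdot u$ is injective on the union of their vertex sets. A single path is compatible. Let $\chi(v)$ be the least number of compatible sets that cover all paths ending at $v$, and let $\nu(\mathbf L)$ be the radius of convergence of
$$\sum_{v\in\mathbb Z_+^p}\chi(v)\,t^{\mathbf L\cdot v}.$$
Finally, let $D$ be the least time represented by two different points of $\mathbb Z_+^p$.

**Theorem 6.1.**

(i) *If $\lambda_{\mathbf L}<\nu(\mathbf L)$, then (11) is stable for every vector $\mathbf M$ of $p$ lags.*

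(ii) *For each $\lambda>\nu(\mathbf L)$ there is a system (11) with $\lambda_{\mathbf L}\le\lambda$ and with $\lambda_{\mathbf M}>1$ for some $\mathbf M$.*

(iii) *We have $p^{1-p}\le\nu(\mathbf L)^D\le1/2$. In particular, $\nu(L_1,L_2)=2^{-1/\operatorname{lcm}(L_1,L_2)}$.*

**Proof.** (i) On the vertices of a compatible set, every labelling is induced by a switching signal at the lags $\mathbf L$. As in Proposition 4.1, this gives $z(v)\le\chi(v)g_{\mathbf L}(\mathbf L\cdot v)$. Hence $\sum_kg_{\mathbf M}(k)\le\sum_vz(v)<\infty$.

(ii) Write $|v|$ for the sum of the entries of $v$, and choose $\lambda'$ with $\nu(\mathbf L)<\lambda'<\lambda$. Only polynomially many points represent each time, so $\chi(v)(\lambda')^{\mathbf L\cdot v}\ge1$ for infinitely many $v$. We may therefore fix $v\ne0$ such that, with $T=\mathbf L\cdot v$ and $m=|v|$,
$$\chi(v)\lambda^T>1+m\ln p.$$
There are at most $p^m$ paths to $v$. Proposition 2.1 provides weights $w(\pi)$ whose sum is at most one on each compatible set, while $\lambda^T\sum_\pi w(\pi)>1$.

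Introduce a coordinate $o$. For each path $\pi=(v_0,\dots,v_m)$ to $v$, introduce coordinates $(\pi,1),\dots,(\pi,m-1)$, and identify $(\pi,0)$ and $(\pi,m)$ with $o$. The modes are the nonzero lattice points $u\le v$. If step $i$ of $\pi$ has direction $r$, give $A_{r,v_i}$ an entry in row $(\pi,i)$ and column $(\pi,i-1)$. This entry is $1$ for $i<m$ and $\lambda^Tw(\pi)$ for $i=m$. All other entries are zero.

At the lags $\mathbf L$, for $k\ge T$,
$$x_o(k)=\lambda^T\Big(\sum_{\pi\in S_k}w(\pi)\Big)x_o(k-T),$$
where $S_k$ consists of the paths satisfying $\sigma(k-T+\mathbf L\cdot u)=u$ at each of their nonzero vertices $u$. The set $S_k$ is compatible, so $|x_o(k)|\le\lambda^T|x_o(k-T)|$. Every other coordinate is zero or equals $x_o$ at one of the previous $T$ instants. Thus $\lambda_{\mathbf L}\le\lambda$.

Now take $\mathbf M=(1,R,\dots,R^{p-1})$ with an integer $R>m$. The map $u\mapsto\mathbf M\cdot u$ is injective on the modes, with values in $[1,\mathbf M\cdot v]$. Hence there is a signal of period $\mathbf M\cdot v$ with $\sigma(\mathbf M\cdot u)=u$ for all modes $u$. Each period multiplies $x_o$ by $\lambda^T\sum_\pi w(\pi)>1$.

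(iii) Choose paths to two different points $u,u'$ that represent the time $D$. Concatenate $m$ copies of each, in all $\binom{2m}{m}$ orders. Any two of the resulting paths are incompatible: at the end of the first block in which they differ, they occupy different points at the same time. Thus $\chi(m(u+u'))\ge\binom{2m}{m}$. Since this point represents the time $2mD$, we get $\nu(\mathbf L)^D\le1/2$.

For the lower bound, put $q_r=\lceil D/((p-1)L_r)\rceil$, and call $(\lfloor u_r/q_r\rfloor)_{r=1}^p$ the cell of $u$. Group the paths to $v$ by the sequence of distinct cells that they visit. This sequence is itself a path, so the number of groups is at most
$$p^{\sum_rv_r/q_r}\le p^{(p-1)\mathbf L\cdot v/D}.$$

It remains to check that each group is compatible. Suppose that two of its vertices $u\ne u'$ represent the same time. Their cells are comparable, so we may assume that the cell of $u'$ is at most that of $u$. Then
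$$L_r(u'_r-u_r)\le L_r(q_r-1)<D/(p-1)\quad\text{for all }r.$$
At most $p-1$ entries of $u'-u$ are positive. Its positive and negative parts are therefore different points representing the same time, and this time is less than $D$. This is a contradiction. ∎

### 6.2 Continuous-time systems

Consider
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}x(t-\tau), \tag{12}$$
where the $A_s$ are Metzler, the $B_s$ are nonnegative, and $\sigma$ is an arbitrary piecewise constant signal. Define $X_{\tau,\sigma}$, $g_\tau$ and $\lambda_\tau$ as in Section 3, taking a supremum over signals. Thus $\ln\lambda_\tau$ is the worst-case Lyapunov exponent. All rates are positive, since $g_\tau(t)\ge\|e^{A_st}\|$.

**Theorem 6.2.** *For $\tau>0$ and $h\ge0$,*
$$\lambda_\tau^\tau\left(\lambda_h^{-\tau}+\lambda_h^{-h}\right)\ge1.$$
*Hence $\lambda_\tau^\tau<1/2$ implies exponential stability of (12) for every constant delay. Conversely, if $0<\lambda<1$ and $\lambda^\tau>1/2$, there is a system (12) with two modes such that $\lambda_\tau\le\lambda$ and $\lambda_h>1$ for all sufficiently large $h$.*

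**Proof.** *The inequality.* Given signals $\omega_0,\omega_1,\dots$, let $\Phi_r\ge0$ be the transition matrix of $\dot x=A_{\omega_r(t)}x$. Put $Z_0(t)=\Phi_0(t,0)$ and
$$Z_j(t)=\int_{0<t_1<\dots<t_j<t}\Phi_j(t,t_j)B_{\omega_j(t_j)}\Phi_{j-1}(t_j,t_{j-1})\cdots B_{\omega_1(t_1)}\Phi_0(t_1,0)\,dt_1\cdots dt_j.$$
Iterated variation of constants gives
$$X_{h,\sigma}(t)=\sum_{j:\,jh\le t}Z_j(t-jh),\qquad\text{where }\omega_r(u)=\sigma(u+rh).$$

Divide the domain of integration according to the numbers $q_r=\lfloor t_r/\tau\rfloor$. The proof of Proposition 4.1 applies with the same intervals $J_r$, now real intervals with $\tau$ in place of $L$. For all choices of the $\omega_r$ it yields
$$\|Z_j(t)\|\le\binom{\lfloor t/\tau\rfloor+j}{j}g_\tau(t+j\tau). \tag{13}$$
For $\lambda>\lambda_\tau$ and $\mu>0$, it follows that
$$g_h(t)\mu^{-t}\le C'\sum_{q,j\ge0}\binom{q+j}{j}(\lambda^\tau\mu^{-\tau})^q(\lambda^\tau\mu^{-h})^j,$$
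with $C'$ independent of $t$. The series converges if $\lambda^\tau(\mu^{-\tau}+\mu^{-h})<1$, and we conclude as in Theorem 4.2.

*The example.* Let $0<\lambda<1$ and $\lambda^\tau>1/2$, so that $\sum_{i\ge1}\lambda^{i\tau}>1$. Choose $\theta_0\in(0,1)$, $\varepsilon>0$ and an integer $J$ such that
$$\theta_0\lambda^\tau\sum_{i=0}^J\lambda^{u_i}>1,\qquad u_i=\varepsilon+i(\tau+2\varepsilon).$$
Let $\psi$ be $\theta_0$ times the sum of Erlang densities of a common order with means $u_0,\dots,u_J$. As the order increases, these densities concentrate at their means, which are $\tau+2\varepsilon$ apart. For a sufficiently large order,
$$\theta:=\sup_{u\ge0}\int_u^{u+\tau+\varepsilon}\psi(t)\,dt<1,\qquad \lambda^\tau\int_0^\infty\lambda^t\psi(t)\,dt>1. \tag{14}$$
Parallel chains of first-order filters give $\psi(t)=c^Te^{Ft}b$, with $F$ Metzler and Hurwitz and $b,c\ge0$.

Take the state $(x_0,x_1)$ and write $y_s=c^Tx_s$. In mode $s\in\{0,1\}$, let
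$$\dot x_s=Fx_s+b\,y_{1-s}(t-\tau),\qquad \dot x_{1-s}=(F-RI)x_{1-s}. \tag{15}$$
Here we first choose $0<\delta\le\varepsilon/2$ small and then $R$ large, so that
$$\eta:=\delta\|\psi\|_{L^\infty}+e^{-R\delta}\|\psi\|_{L^1}\quad\text{satisfies}\quad\theta':=\theta+\eta(1+\|\psi\|_{L^1})<1.$$

*The rate at delay $\tau$.* Consider a column of the fundamental solution of (15). Let $m_s(u,t)$ be the time spent in mode $s$ during $[u,t]$. With a constant $G$ independent of $\sigma$,
$$y_s(t)\le G+\int_{\{u\in[0,t]:\,\sigma(u)=s\}}\psi(t-u)\,e^{-Rm_{1-s}(u,t)}\,y_{1-s}(u-\tau)\,du. \tag{16}$$
Let $H$ be the maximum of $y_0$ and $y_1$ on an interval $[0,T]$. Fix $s$ and $t\le T$, and let $t_0$ be the least number in $[0,t]$ with $m_{1-s}(t_0,t)\le\delta$. In (16), the range $u<t_0$ contributes at most $\eta H$. By (14), the range $t_0\le u\le t_0+\tau+\varepsilon$ contributes at most $\theta H$.

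In the remaining range, $v=u-\tau$ lies in $(t_0+2\delta,t)$. Hence $m_{1-s}(t_0,v)\le\delta$ and $m_s(t_0,v)\ge\delta$. Apply (16) to $y_{1-s}(v)$ and split its integral at $t_0$. The later part is taken over a set of measure at most $\delta$, and the earlier part is damped by $e^{-R\delta}$. Thus $y_{1-s}(v)\le G+\eta H$.

Altogether, $H\le(1+\|\psi\|_{L^1})G+\theta'H$. So $y_0$ and $y_1$ are bounded uniformly in $T$ and $\sigma$. Since $F$ is Hurwitz, the same holds for the state.

Now replace the matrices of (15) by $A_s+(\ln\lambda)I$ and $\lambda^\tau B_s$. At delay $\tau$ this multiplies the fundamental solution by $\lambda^t$. The new system therefore has $\lambda_\tau\le\lambda$.

*Instability at long delays.* For the new system, take $\omega_r\equiv r\bmod2$. Applying $Z_j(t)$ to $(b,0)$ and reading the output $y_{j\bmod2}$ gives $\lambda^{t+j\tau}\psi^{*(j+1)}(t)$, where the star denotes a convolution power. By (14), there is an $\alpha\in(0,1)$ with
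$$\Gamma:=\lambda^\tau\int_0^\infty(\alpha\lambda)^t\psi(t)\,dt>1.$$
Consequently $\int_0^\infty\alpha^t\|Z_j(t)\|\,dt\ge C_1\Gamma^j$ for all $j$, with $C_1>0$.

Suppose that $h>0$ and $\lambda_h\le1$. For $1<\mu<1/\alpha$, inequality (13) with $h$ in place of $\tau$ bounds the same integral by
$$C_2\,\mu^{jh}\sum_{q\ge0}\binom{q+j}{j}(\alpha\mu)^{hq}=C_2\,\mu^{jh}\big(1-(\alpha\mu)^h\big)^{-j-1},$$
where $C_2$ does not depend on $j$. Take $j$th roots, let $j\to\infty$, and then let $\mu\downarrow1$. We obtain $\Gamma\le(1-\alpha^h)^{-1}$, which is false for all large $h$. ∎

### 6.3 Time-varying delays

Replace the lag in (1) by a bounded sequence of positive integers $M(k)$. The optimal condition is then different, and it is strictly stronger than $\lambda_L^L<1/2$ when $L\ge2$.

**Proposition 6.3.** *If $\lambda_L+\lambda_L^L<1$ for one constant lag $L$, then all solutions decay exponentially for every bounded $M(\cdot)$. Conversely, if $a>0$ and $a+a^L>1$, there is a system with $n=N=2$ and $\lambda_L=a$ that has an unbounded solution for some periodic $M(\cdot)$.*

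**Proof.** Again take $f(x)=x$. Choose $\lambda>\lambda_L$ with $\lambda+\lambda^L<1$, and let $\bar M=\max_kM(k)$. Substitute the equation into itself until the initial data are reached. This expresses $x(k)$ as a sum with at most one term for each word in the letters $A,B$. Only words of length at least $k/\bar M$ occur.

A matrix product with $i$ letters $A$ and $j$ letters $B$ is the weight of a single path, which a signal at lag $L$ can realise. Its norm is therefore at most $g_L(i+Lj)\le C\lambda^{i+Lj}$. Hence $\|x(k)\|$ is bounded by a constant times $\sum_{m\ge k/\bar M}(\lambda+\lambda^L)^m$.

For the converse, take $A_s=a\,e_se_1^T$ and $B_s=a^Le_se_2^T$ for $s=1,2$. Each basis vector survives only one kind of step. As in Theorem 5.1, at most one path survives to each time, so $\lambda_L\le a$. The constant signal $1$ gives equality.

Now let $\sigma(k)=2$ at the multiples of an integer $P$, and $\sigma(k)=1$ otherwise. Let $k-M(k)$ be the largest multiple of $P$ less than $k$. From $x(0)=e_2$ we obtain
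$$x(P)=a^L(1+a+\dots+a^{P-1})\,e_2.$$
The factor exceeds one for large $P$, and it is applied again in every period. ∎

## 7 Numerical examples

First take $L=K=2$ and $M$ odd in (10). With $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Q=\begin{pmatrix}1&0\\0&0\end{pmatrix}$, the matrices are
$$A_0=a\begin{pmatrix}0&S\\0&0\end{pmatrix},\quad B_0=a^2\begin{pmatrix}0&Q\\0&0\end{pmatrix},\quad A_1=a\begin{pmatrix}0&0\\S&0\end{pmatrix},\quad B_1=a^2\begin{pmatrix}0&0\\Q&0\end{pmatrix}.$$
Here $\lambda_2=a$, and for odd $M$ the rate $\lambda_M$ solves $a^2(\lambda_M^{-2}+\lambda_M^{-M})=1$. For $a=0.7$ we have $a^2<1/2$, so the system is stable at every lag. For $a=0.75$,
$$\lambda_1\approx1.082,\qquad\lambda_2=0.75,\qquad\lambda_3\approx1.048.$$
This positive system is unstable without delay, stable with delay one, and unstable with delay two.

Next, let $n=3$, $N=2$, $a>0$, and write $E_{ij}=e_ie_j^T$. Put
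$$A_1=a(E_{11}+E_{33}),\quad B_1=aE_{12},\quad A_2=aE_{21},\quad B_2=a(E_{22}+E_{33}).$$
In Theorem 3.1, the third component of the inequality for $d$, with $s=1$ and $r=2$, forces $\mu_1\ge2a$. The inequalities for $\theta$ give $a(\theta_1+\theta_2)\le\mu_2\theta_s$ for $s=1,2$, so $\mu_2\ge2a$. That theorem can therefore apply only when $a<1/2$.

For $a=1$, the functions $g_L$ are bounded. For the first two coordinates this follows from the proof of Proposition 6.3, and the third coordinate only copies one of its earlier values. Also, $e_1$ is a constant solution in mode 1. Hence, for general $a$, we have $\gamma_L=a$ at every lag. The test of Theorem 4.4 at lag $L$ succeeds exactly when $a<1/\kappa_L$. For $L=1,2,3,4$ these bounds are approximately $0.5$, $0.618$, $0.682$ and $0.724$, and they increase to the exact stability boundary $a=1$.

## 8 Conclusion

We have determined what remains of the delay independence of positive systems under arbitrary switching. For the discrete-time class of [8], the inequalities (9) describe all attainable pairs of positive growth rates at two lags. They give the half-life criterion, and the same path decomposition gives the optimal factor $\kappa_L$ for gain margins. Optimal thresholds were also obtained for multiple delays, bounded time-varying delays and continuous-time linear systems.

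The extremal systems of Theorem 5.1 have a dimension that grows with the lag, and we have not determined the best constants in a fixed dimension. In continuous time, we have shown that the constant $1/2$ is optimal, but have not described all attainable pairs of rates.
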